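# Minimax Rates of Weight Feedback for Causal Effect Estimation in High-Dimensional Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forest balancing learns from data which covariate features to balance. Weight feedback lets the weights fitted on earlier trees direct the growth of later ones. We determine how much feedback and how many trees are needed to estimate an average treatment effect. We assume overlap, bounded outcomes, and additive outcome regressions of bounded total variation, with an arbitrary law for the $p$ covariates. A procedure sees the covariates through $B$ split searches arranged in $R$ rounds, and may use any splitting criteria and any final estimator. When $B\ge3R$ and $p\ge500R^2B$, the minimax mean absolute error is $R^{-3/2}+B^{-1/2}+n^{-1/2}$, up to powers of $\log(np)$. If the logit of the propensity score lies in the same additive class, it is $R^{-3}+B^{-1}+n^{-1/2}$. The lower bounds in $R$ extend beyond forests: they hold for every estimator that makes $R$ passes over the covariate columns with $S$ bits of memory, provided $p\ge6250R^4S$.

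## 1. Introduction

A weighted estimate of a treatment effect is biased to the extent that the outcome regressions remain imbalanced. With many covariates, a balancing program often holds only a fraction of the candidate features. Those features have to be found by repeated examination of the data.

Forests offer one way to find them. Shen et al. (2026) and De and Huling (2025) grow a forest and then balance its leaves. The Balance-Guided Forest (BGF) of Yi and Bradic (2026) refits the weights after each tree and uses the remaining imbalance to choose new splits. With about $n^{1/2}$ stumps and as many refits, their bound on root mean-squared error is at best $n^{-1/4}$. It assumes fixed dimension, independent uniform covariates, a step propensity, and a signal condition. Their evidence that feedback improves on two-stage forests comes from simulation. This leaves open whether feedback is necessary, how often the weights must be refitted, and whether a better splitting criterion could do with fewer trees.

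We answer these questions for additive outcome regressions of bounded total variation, when $p$ is large relative to the budget. Up to logarithms, the minimax error depends on $R$ rounds and $B$ searches only through $\min(R^3,B)$. *A forest of $B$ stumps needs about $B^{1/3}$ rounds to reach its best worst-case accuracy.* With an unrestricted propensity score, accuracy near $n^{-1/2}$ takes $n^{1/3}$ rounds and $n$ searches. With an additive logit, it takes $n^{1/6}$ rounds and $n^{1/2}$ searches.

The main contribution is the pair of lower bounds. The target is a single number, so an estimator might recover it without balancing the sample or learning either regression. We construct laws with different treatment effects that no procedure within the budget can tell apart. The bound on rounds also covers arbitrary memory-limited computations, including those that combine all the covariates.

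These results connect balancing with parallel optimization. Given access to every feature, the rate $\{\log(np)/n\}^{1/2}$ follows from standard approximate balancing arguments (Zubizarreta, 2015; Athey et al., 2018). Bubeck et al. (2019) and Carmon et al. (2023) minimize a Lipschitz convex function in dimension $d$ to accuracy $\epsilon$ in about $d^{1/3}\epsilon^{-2/3}$ rounds. Our upper bounds take that exponent from their work, use the Gaussian reweighting of Carmon et al., and use level constraints as in Lan (2015). Dubois-Taine et al. (2022) obtain excess loss $R^{-2}$ for parallel Frank–Wolfe, where we need $R^{-3}$. The boosting lower bounds of Karbasi and Larsen (2024) and da Cunha et al. (2024) concern prediction with an adversarial weak learner. They do not apply to a scalar estimand or to criteria chosen by the analyst.

## 2. Balancing Bias on a Budget

### 2.1. Two additive models

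Let $(X_i,A_i,Y_i)$, $i\le n$, be i.i.d., with $X_i\in\mathbb R^p$, $A_i\in\{0,1\}$, and $n\ge3$. Let $Q$ be the law of $X$, $e_a(x)=\Pr(A=a\mid X=x)$, and $\mu_a(x)=\mathbb E(Y\mid A=a,X=x)$. Under consistency and unconfoundedness, the average treatment effect is $\theta=Q(\mu_1-\mu_0)$.

A stump is a function $h(x)=\pm(2\cdot\mathbf 1\{x_j>u\}-1)$ with $u\in[-\infty,\infty)$. Let $\mathcal F_V$ consist of the functions $V\int h\,d\nu(h)$, where $\nu$ is a probability measure on stumps. These are additive functions whose intercept and summed total variation are of order at most $V$. Fix $V\ge1$ and $0<\kappa\le1/4$.

**Assumption 1** (Additive outcomes). $|Y|\le1$, $\kappa\le e_1\le1-\kappa$, and $\mu_0,\mu_1\in\mathcal F_V$.

**Assumption 2** (Additive assignment). $\operatorname{logit}e_1\in\mathcal F_V$.

The model $\mathcal P_1$ imposes Assumption 1, and $\mathcal P_2$ imposes both assumptions. Neither restricts $Q$. Throughout, $L=\log\{2p(n+1)\}$, and $K,c$ are positive constants depending only on $(\kappa,V)$.

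Give $\mathbb R^n$ the inner product $\langle x,y\rangle=n^{-1}\sum_ix_iy_i$. Let $\mathcal H$ be the set of stumps evaluated on the sample, so $\log|\mathcal H|\le L$. Put
$$\Phi(x)=\max_{h\in\mathcal H}\langle h,x\rangle .$$
If $w$ is a mean-one weight vector supported on arm $a$, its bias satisfies
$$|\langle\mu_a,w-\mathbf 1\rangle|\le V\,\Phi(w-\mathbf 1).\tag{1}$$

### 2.2. Searches, rounds, and passes

Write $X^j\in\mathbb R^n$ for column $j$. Every procedure has free access to $E$, which consists of the treatments, the outcomes, and an independent random seed. All rules below are measurable.

A *split search* is specified by a score $s:[p]\times\mathbb R^n\to[-\infty,\infty)$. It returns the smallest $j$ maximizing $s(j,X^j)$, together with the whole column $X^j$. An *$(R,B)$-forest procedure* works in $R$ rounds and makes at most $B$ searches in total, whatever answers it receives. The scores in a round may depend on $E$ and on the answers from earlier rounds. The estimate may be any function of $E$ and the answers.

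The definition allows subsampling, random coordinate offers, sample splitting, and any criterion that scores one coordinate at a time. A greedy forest of depth $d$ takes $d$ rounds, with one search per examined node. BGF with $B$ stumps takes $B$ rounds and $B$ searches, in addition to its pilot regressions. Pilot fits count toward the budget.

An *$(R,S)$-pass procedure* reads $X^1,\dots,X^p$ in order, $R$ times, while carrying a state of $S$ bits. The new state may be any function of the old state, the current column, its index, the pass number, and $E$. The estimate is any function of the final state and $E$. The state could hold trees, or finite-precision versions of fitted values, gradient sums, or kernel matrices.

For $\gamma\in\{1,2\}$, let $\mathfrak r_\gamma(R,B)$ be the infimum of $\sup_{P\in\mathcal P_\gamma}\mathbb E_P|\widehat\theta-\theta|$ over $(R,B)$-forest procedures. Define $\mathfrak r^{\rm pass}_\gamma(R,S)$ in the same way for pass procedures.

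## 3. Batched Weight Feedback

### 3.1. What a round contributes to balance

We describe the construction in a general Euclidean space because it is used twice. Let $\mathcal H$ be a finite subset of the unit ball, and define $\Phi$ as above. Let $W$ be compact and convex, with $v_0\in W$ and $\|v-v_0\|\le D$ for all $v\in W$. Fix a tolerance $\delta$.

After round $t$, the calibrated point $v_t$ is the projection of $v_0$ onto
$$\{v\in W:\langle h,v\rangle\le\delta\ \text{ for every $h$ found so far}\}.\tag{2}$$
These convex sets decrease with $t$, so
$$\|v_t-v_0\|^2\ge\|v_{t-1}-v_0\|^2+\|v_t-v_{t-1}\|^2.\tag{3}$$
This plays the role of the energy inequality of Yi and Bradic. It shows that few refits move far. When a refit moves little, the trees of that round are informative about a neighborhood of the calibrated point, and we use them to update a running average.

**Algorithm 1** ($R$ rounds of $m$ trees). Set $r=D\sqrt{2/R}$, $x=v_0$, and $k=1$. For $t=1,\dots,R$:

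1. Put $\alpha=2/(k+1)$. Draw independent standard Gaussian vectors $G_1,\dots,G_m$ for the given inner product. For each $b\le m$, find $h_b\in\mathcal H$ maximizing $\langle h,(1-\alpha)x+\alpha(v_{t-1}+rG_b)\rangle$.
2. If the set (2) is empty, stop and report *infeasible*. Otherwise compute $v_t$.
3. Put $z_1=v_{t-1}$. For $b=1,\dots,m$, set
$$\lambda_b=\exp\Big\{\frac{\langle z_b-z_1,G_b\rangle}{r}-\frac{\|z_b-z_1\|^2}{2r^2}\Big\},$$
and let $z_{b+1}$ be the projection of $z_b-r\lambda_bh_b/\sqrt m$ onto $W\cap\{z:\|z-z_1\|\le r\}$.
4. If $\|v_t-v_{t-1}\|\le r$, *accept* the round: put $\bar z=\sum_b\lambda_bz_b/\sum_b\lambda_b$, replace $x$ by $(1-\alpha)x+\alpha\bar z$, and increase $k$ by one.

Return $x$.

For stumps, each maximization in step 1 is one split search.

### 3.2. Estimation

For $\mathcal P_1$, put $C=2/\kappa$ and run Algorithm 1 for both arms side by side, with
$$W=\big\{w-\mathbf 1:\ 0\le w_i\le C\,\mathbf 1\{A_i=a\},\ \langle w,\mathbf 1\rangle=1\big\}.$$
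Take $v_0$ from the uniform weights on the arm, $D=\sqrt C$, $\delta=2\kappa^{-1}\sqrt{L/n}$, and $m=\lfloor B/(2R)\rfloor$. Write the outputs as $\widehat w_a-\mathbf 1$ and set $\widehat\theta_1=\langle\widehat w_1-\widehat w_0,Y\rangle$. Set $\widehat\theta_1=0$ if either $W$ is empty or either run is infeasible.

For $\mathcal P_2$, use the first $\lceil n/2\rceil$ rows to fit $\mu_0$ and $\mu_1$ by least squares and $\operatorname{logit}e_1$ by logistic loss, all over $\mathcal F_V$. The three fits run side by side as in Proposition 1 below, with $m=\lfloor B/(3R)\rfloor$. Let $\widehat\theta_2$ be the average over the remaining rows of the augmented score (Robins et al., 1994)
$$\sum_{a=0}^1(2a-1)\Big[\widehat\mu_a(X)+\frac{\mathbf 1\{A=a\}}{\widehat e_a(X)}\{Y-\widehat\mu_a(X)\}\Big].$$

## 4. Theory

We first bound the risk of batched feedback. We then ask whether any procedure can manage with fewer rounds, and whether any can manage with fewer trees. All proofs are in Appendix A.

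### 4.1. Risk of batched feedback

**Lemma 1** (Imbalance after $R$ rounds). *There is a random variable $\Xi\ge0$ with*
$$\mathbb E\,\Xi\le K\big\{(\log|\mathcal H|)^{1/2}R^{-3/2}+(mR)^{-1/2}\big\}$$
*such that Algorithm 1 either reports infeasibility or returns $x\in W$ with $\Phi(x)\le\delta+D\,\Xi$.*

**Proposition 1** (Fitting a forest). *Let $\mathcal H$ be the sample stumps. Let $\ell\ge0$ be a convex function of the fitted values, with $1$-Lipschitz gradient and $\ell(0)\le1$. Then $R$ rounds of at most $m$ searches each produce $\widehat f\in V\operatorname{conv}\mathcal H$ with*
$$\mathbb E\,\ell(\widehat f)-\min_{V\operatorname{conv}\mathcal H}\ell\le K\Big\{\frac{L\log^3(2R)}{R^3}+\frac{\log(2R)}{mR}\Big\}.$$

**Theorem 1** (Upper bounds). *Let $B\ge3R$. The estimators $\widehat\theta_1$ and $\widehat\theta_2$ are $(R,B)$-forest procedures and $(R,nB)$-pass procedures. For every $p$,*
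$$\sup_{\mathcal P_1}\mathbb E|\widehat\theta_1-\theta|\le K\Big\{\sqrt{\frac{L}{R^3}}+\frac1{\sqrt B}+\sqrt{\frac Ln}\Big\},$$
$$\sup_{\mathcal P_2}\mathbb E|\widehat\theta_2-\theta|\le K\Big\{\frac{L\log^3(2R)}{R^3}+\frac{\log(2R)}B+\sqrt{\frac Ln}\Big\}.$$

Suppose $p$ is at most polynomial in $n$ and $B\asymp n^{1/2}$, the forest size used by Yi and Bradic. About $n^{1/6}$ rounds then give mean absolute error $n^{-1/4}$ on $\mathcal P_1$ and nearly $n^{-1/2}$ on $\mathcal P_2$. No signal condition or independence of covariates is needed.

**Remark 1** (Interactions). The proofs of these risk bounds use only that $\mathcal H$ is symmetric, contains $\pm\mathbf 1$, is bounded by one, and can be searched exactly. The bounds therefore hold for classes of deeper trees, with $L$ replaced by a bound on $\log(n|\mathcal H|)$, if each search returns the best tree in the class.

### 4.2. The need for feedback

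**Theorem 2** (Lower bound in the number of rounds). *Let $\gamma\in\{1,2\}$.*

*(a) If $p\ge500R^2B$, then $\mathfrak r_\gamma(R,B)\ge cR^{-3\gamma/2}/L$.*

*(b) If $p\ge6250R^4S$, then $\mathfrak r^{\rm pass}_\gamma(R,S)\ge cR^{-3\gamma/2}/L$.*

In the hard laws, treatment and outcome are joined by a chain of correlated covariates. Each interior link looks like pure noise until a neighboring link has been found. A procedure must therefore work inward from the two ends, while the sign of the effect is determined by the middle link. The chain is a statistical version of the worst-case quadratic in Nesterov (2004). The proof of (b) uses the information-averaging idea of round elimination (Miltersen et al., 1998) and is related to hidden pointer chasing (Assadi et al., 2019).

**Remark 2** (Two-stage forests). Grow any greedy forest of depth $d$ with $B$ node searches, and apply any estimator to the covariates it selects. If $p\ge500d^2B$, its worst-case error on $\mathcal P_2$ is at least $c/(d^3L)$. For polynomial $p$ and logarithmic depth, this rules out every polynomial rate. With feedback, the same number of searches gives $B^{-1}+n^{-1/2}$ up to logarithms.

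### 4.3. The need for trees

**Theorem 3** (Lower bound in the number of searches). *Let $\gamma\in\{1,2\}$, and let $R$ be arbitrary.*

*(a) If $p\ge60B$, then $\mathfrak r_\gamma(R,B)\ge cB^{-\gamma/2}/L$.*

*(b) For each $\eta>0$ there are $c_\eta,K_\eta>0$ with the following property. If $p\ge K_\eta B^{1+\eta}$, every $(R,B)$-forest procedure has mean absolute error at least $c_\eta B^{-\gamma(1+\eta)/2}/L$ at some $P\in\mathcal P_\gamma$ for which $\operatorname{Cov}(X)$ has all its eigenvalues in $[c_\eta,5]$.*

In (a), the outcome depends on only two covariates, which are nearly collinear. Part (b) shows that essentially the same exponent holds for well-conditioned designs. Its proof embeds in the treatment effect the Forrelation function, whose query complexity was determined by Bansal and Sinha (2021).

### 4.4. Minimax rates

**Corollary 1.** *Let $\gamma\in\{1,2\}$, and let $\approx$ denote equality up to constants and powers of $L$. If $B\ge3R$ and $p\ge500R^2B$, then*
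$$\mathfrak r_\gamma(R,B)\approx R^{-3\gamma/2}+B^{-\gamma/2}+n^{-1/2}.$$
*If $S\ge n^2$ and $p\ge6250R^4S$, then*
$$\mathfrak r^{\rm pass}_\gamma(R,S)\approx R^{-3\gamma/2}+n^{-1/2}.$$

Under these conditions, the budgets at which the error reaches $n^{-1/2}$ are, up to powers of $L$:

| Propensity score | Rounds or passes | Split searches |
|---|---|---|
| Overlap only ($\mathcal P_1$) | $n^{1/3}$ | $n$ |
| Additive logit ($\mathcal P_2$) | $n^{1/6}$ | $n^{1/2}$ |

The weights in $\widehat\theta_1$ never use the outcomes, whereas the lower bounds allow every score to use them. In this regime, outcome guidance improves the minimax rate on $\mathcal P_1$ by at most logarithmic factors.

## 5. Discussion

When the covariates far outnumber the features that can be retained, feedback is necessary for a polynomial worst-case rate with shallow greedy forests. Refitting after every tree is more than is needed, since batches of about $B^{2/3}$ trees lose only logarithmic factors.

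The lower bounds use correlated covariates and say nothing about the independent, fixed-dimensional design of Yi and Bradic. The chain in Theorem 2 has condition number of order $R^2$, so well-conditioned designs may need far fewer rounds. The upper bounds concern Algorithm 1, and we do not determine the worst-case risk of BGF itself. The exact logarithmic factors remain open, as does the number of rounds needed when $p$ lies between $B$ and $R^2B$.

## Appendix A. Proofs for Section 4

### A.1. Proof of Lemma 1

Let $G$ be standard Gaussian. Put $F_\alpha(x)=\mathbb E\,\Phi(x+\alpha rG)$ and $g_*=\mathbb E\,\Phi(G)\in[0,\sqrt{2\log|\mathcal H|}]$. The function $\Phi$ is convex, positively homogeneous, and $1$-Lipschitz. By convexity and Jensen's inequality, $F_\alpha(x)\ge\Phi(x)$ and $F_\alpha(x)$ is nondecreasing in $\alpha\ge0$.

*Step 1: one round.* Condition on the past at the start of round $t$. Define
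$$\psi(z,g)=\alpha^{-1}\big[\Phi\{(1-\alpha)x+\alpha z+\alpha rg\}-(1-\alpha)\Phi(x+\alpha rg)\big]-\alpha r\Phi(g)-\delta .$$
This function is convex in $z$ and $2r$-Lipschitz in $g$. Write $\bar\psi(z)=\mathbb E\,\psi(z,G)$ and $G_b'=G_b-(z_b-z_1)/r$. The vector used to select $h_b$ equals
$$(1-\alpha)x+\alpha z_b+\alpha rG_b'=(1-\alpha)(x+\alpha rG_b')+\alpha v_t+\alpha^2rG_b'+\alpha(z_b-v_t).$$
Take the inner product with $h_b$. The left side gives $\Phi$ of that vector, and $\langle h_b,v_t\rangle\le\delta$ by (2). Hence
$$\psi(z_b,G_b')\le\langle h_b,z_b-v_t\rangle .\tag{4}$$

Suppose the round is accepted. Then $v_t$ belongs to the set onto which step 3 projects, so
$$\|z_{b+1}-v_t\|^2\le\|z_b-v_t\|^2-\frac{2r\lambda_b}{\sqrt m}\langle h_b,z_b-v_t\rangle+\frac{r^2\lambda_b^2}m .$$
Sum over $b$, and use $\|z_1-v_t\|\le r$, (4), and the convexity of $\bar\psi$. With $U_b=\psi(z_b,G_b')-\bar\psi(z_b)$, this gives
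$$\bar\psi(\bar z)\le\varepsilon_t:=\frac{\frac r{2\sqrt m}\big(m+\sum_b\lambda_b^2\big)+\big|\sum_b\lambda_bU_b\big|}{\sum_b\lambda_b}.\tag{5}$$
The formula for $\varepsilon_t$ does not involve $v_t$. We use it for every round that is started, accepted or not, and put $\varepsilon_t=0$ for the others.

*Step 2: the stochastic error.* Given $G_1,\dots,G_{b-1}$, the point $z_b$ is fixed and $\|z_b-z_1\|\le r$. The factor $\lambda_b$ is the likelihood ratio under which $G_b'$ is standard Gaussian. Thus the $\lambda_bU_b$ are martingale differences, and Gaussian concentration gives $\mathbb E(\lambda_bU_b^4)\le Kr^4$. Also $\mathbb E\lambda_b^s\le e^{s(s-1)/2}$ for $s=-2,3,4$. Therefore
$$\mathbb E(\lambda_b^2U_b^2)\le\{\mathbb E\lambda_b^3\;\mathbb E(\lambda_bU_b^4)\}^{1/2}\le Kr^2 .$$
The numerator in (5) consequently has $L_2$ norm at most $Kr\sqrt m$. By Jensen's inequality, $\mathbb E(\sum_b\lambda_b)^{-2}\le e^3/m^2$. Cauchy–Schwarz yields $\mathbb E\varepsilon_t\le Kr/\sqrt m$.

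*Step 3: summation.* Suppose the run is feasible. By (3), fewer than $D^2/r^2=R/2$ rounds are rejected, so the number $k_*$ of accepted rounds exceeds $R/2$. Let $x_k$ be the value of $x$ after the $k$th acceptance, which occurs in round $t_k$, and put $\alpha_k=2/(k+1)$. Inequality (5) reads
$$F_{\alpha_k}(x_k)\le(1-\alpha_k)F_{\alpha_k}(x_{k-1})+\alpha_k(\delta+\alpha_krg_*+\varepsilon_{t_k}).$$
Multiply by $k(k+1)/2$. Since $\alpha_1=1$ and $F_{\alpha_k}\le F_{\alpha_{k-1}}$, the inequalities telescope to
$$\Phi(x_{k_*})\le\delta+\frac{4rg_*+2\sum_t\varepsilon_t}{k_*+1}.$$
The lemma follows with $\Xi=(8rg_*+4\sum_t\varepsilon_t)/(DR)$. ∎

### A.2. Proof of Proposition 1

The convex conjugate $\ell^*$ is closed and $1$-strongly convex. For a nonempty $\mathcal T\subset\mathcal H$, put
$$\Phi_{\mathcal T}(u)=\max_{h\in\mathcal T}\langle h,u\rangle,\qquad J_{\mathcal T}(u)=\ell^*(-u)+V\Phi_{\mathcal T}(u).$$
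Fenchel duality gives $j_{\mathcal T}:=\min J_{\mathcal T}=-\min_{V\operatorname{conv}\mathcal T}\ell$. We maintain a forest $\mathcal T$ and a number $\bar j\ge j_{\mathcal H}$. The gap $\Delta=\bar j-j_{\mathcal T}$ bounds the excess loss of the best fit in $V\operatorname{conv}\mathcal T$. Start from $\mathcal T=\{\pm\mathbf 1\}$ and $\bar j=0$, so that $\Delta\le1$. The gap will never increase, and we stop if it vanishes.

*Step 1: one phase.* Let $u_0$ minimize $J_{\mathcal T}$. Run Algorithm 1 for $R'$ rounds on pairs $(u,\tau)$ with $\tau\in\mathbb R$. Use the features $(h,-1)/\sqrt2$, $\delta=0$, $v_0=(u_0,\Phi_{\mathcal T}(u_0))$, $D=2\sqrt\Delta$, and
$$W=\{(u,\tau):\ \ell^*(-u)+V\tau\le j_{\mathcal T}+\Delta/2,\ \|(u,\tau)-v_0\|\le D\}.$$
Each maximization is still a stump search. Let $\mathcal T'$ be the enlarged forest and $\Delta'$ the new gap.

If the run returns $(u,\tau)$, Lemma 1 gives $\Phi_{\mathcal H}(u)\le\tau+\sqrt2D\,\Xi$. Evaluate $J_{\mathcal H}(u)$ with one more search, and replace $\bar j$ by this value if it is smaller. Then $\Delta'\le\Delta/2+3V\sqrt\Delta\,\Xi$.

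If the run is infeasible, we claim that $j_{\mathcal T'}>j_{\mathcal T}+\Delta/2$. Otherwise the minimizer $u'$ of $J_{\mathcal T'}$ satisfies
$$j_{\mathcal T}\le J_{\mathcal T}(u')\le J_{\mathcal T'}(u')\le j_{\mathcal T}+\Delta/2 .$$
Strong convexity gives $\|u'-u_0\|\le\sqrt\Delta$. The same display gives $0\le\Phi_{\mathcal T'}(u')-\Phi_{\mathcal T}(u')\le\Delta/2$, and hence $|\Phi_{\mathcal T'}(u')-\Phi_{\mathcal T}(u_0)|\le\frac32\sqrt\Delta$. Then $(u',\Phi_{\mathcal T'}(u'))$ lies in $W$ and meets every constraint in (2), a contradiction. So $\Delta'\le\Delta/2$ in this case.

Let $\xi$ be the bound on $\mathbb E\,\Xi$ from Lemma 1. Combining the two cases,
$$\mathbb E(\Delta'\mid\text{past})\le\Delta/2+3V\sqrt\Delta\,\xi\le\tfrac34\Delta+9V^2\xi^2 .$$

*Step 2: repeated phases.* Use $I=\lceil11\log(2R)\rceil$ phases, with $R'=\lfloor R/I\rfloor-1$. If $R<2I$, then $R$ is bounded by an absolute constant and $\widehat f=0$ suffices. Otherwise $R'\ge R/(3I)$, and the final gap has expectation at most
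$$(3/4)^I+36V^2\xi^2\le R^{-3}+K\{LI^3/R^3+I/(mR)\}.\qquad∎$$

### A.3. Proof of Theorem 1

The choices of $m$ respect the search budget. A round can be carried out in one pass by retaining the best stump so far for each search. All other quantities can be recomputed from $E$ and the $n$ binary values of each stump. Thus $nB$ bits suffice.

*Step 1: the model $\mathcal P_1$.* Since $|\widehat\theta_1-\theta|\le4$, we may assume $\delta\le1$. For $w-\mathbf 1\in W$ we have $\|w-\mathbf 1-v_0\|^2\le\|w\|^2\le C$, so $D=\sqrt C$ is a valid radius.

Put $w_i^\star=\mathbf 1\{A_i=a\}/e_a(X_i)$. Given the covariates, Hoeffding's inequality and a union bound show that $\Phi(w^\star-\mathbf 1)\le\delta/2$ with probability at least $1-e^{-L}$. On this event $|\langle w^\star,\mathbf 1\rangle-1|\le\delta/2$. The normalized vector $w^\circ=w^\star/\langle w^\star,\mathbf 1\rangle$ then obeys the cap $C$ and has $\Phi(w^\circ-\mathbf 1)\le\delta$. Thus the run is feasible.

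The error in arm $a$ is
$$\langle\widehat w_a,Y-\mu_a\rangle+\langle\mu_a,\widehat w_a-\mathbf 1\rangle+\{\langle\mu_a,\mathbf 1\rangle-Q\mu_a\}.$$
The weights do not depend on the outcomes, so the first term is conditionally centered with variance at most $C/n$. The third term has variance at most $1/n$. By (1) and Lemma 1, the second is at most $V(\delta+D\,\Xi)$ in absolute value. The exceptional events contribute at most $8/n$, and $mR\ge B/4$. This proves the first bound.

*Step 2: the model $\mathcal P_2$.* Apply Proposition 1 to the training averages of $\mathbf 1\{A=a\}(Y-f)^2/2$ and $\log(1+e^f)-Af$. These losses are $K$-Lipschitz in $f\in[-V,V]$. Symmetrization, contraction, and the maximal inequality over $\mathcal H$ bound their expected uniform deviations on $\mathcal F_V$ by $K\sqrt{L/n}$. Since $mR\ge B/6$, each expected population excess risk obeys the second bound of the theorem.

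The true functions lie in $\mathcal F_V$. By overlap and the strong convexity of the logistic loss on $[-V,V]$, the same bound holds for $\mathbb E\,Q(\widehat\mu_a-\mu_a)^2$ and $\mathbb E\,Q(\widehat e_a-e_a)^2$. Given the fits, $\widehat\theta_2$ has variance at most $K/n$ and bias
$$\sum_a(2a-1)\,Q\{(e_a/\widehat e_a-1)(\mu_a-\widehat\mu_a)\}.$$
As $\widehat e_a\ge(1+e^V)^{-1}$, the absolute bias is at most $K$ times the sum of the squared errors. ∎

### A.4. Gaussian designs for the lower bounds

From here on, vector norms are unnormalized. Put $M=7\sqrt L$. Let $\bar A=2A-1$ be a uniform sign, independent of $\xi\sim N(0,I_p)$. A *design* consists of an invertible matrix $\Gamma$ and vectors $z,\beta$, and generates
$$Z=\xi+\bar Az,\qquad X=\Gamma Z,\qquad Y=\beta^\top\Gamma\xi .$$
Call it *admissible* if the rows of $\Gamma$ have squared norm at most $2$, $\|\beta\|_1\le1/(2M)$, and $\|z\|_2\le1/(4M)$. For $\gamma=2$, also require $\|\Gamma^{-\top}z\|_1\le1/(2M)$. This last norm is the $\ell_1$ norm of $z^\top Z$, written as a linear form in $X$.

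**Lemma 2.** *For each admissible design there is $P\in\mathcal P_\gamma$ with the same covariate law and with $\theta=-2\beta^\top\Gamma z$, such that samples of size $n$ from $P$ and from the design are within $1/100$ in total variation.*

*Proof.* In the design, $\operatorname{logit}e_1(X)=2z^\top\Gamma^{-1}X$ and $Y=\beta^\top(X-\bar A\,\Gamma z)$. Let $\widetilde X$ be $X$ with each coordinate clipped to $[-M,M]$. Define $P$ by keeping the law of $X$ and setting $Y(a)=\beta^\top\{\widetilde X-(2a-1)\Gamma z\}$. For $\gamma=1$, clip the logit to $[-1,1]$. For $\gamma=2$, use the logit $2z^\top\Gamma^{-1}\widetilde X$.

Each $\widetilde X_j$ is $M$ times the average of the stumps with threshold uniform on $[-M,M]$. Also $\|\Gamma z\|_\infty\le1$. Hence $\mu_a\in\mathcal F_1\subset\mathcal F_V$, and the logit lies in $\mathcal F_1$ when $\gamma=2$. In both cases $|Y|\le1$ and $1/4\le e_1\le3/4$. So $P\in\mathcal P_\gamma$, with the stated effect.

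The two conditional laws given $X$ agree when $\|X\|_\infty\le M$ and $|2z^\top Z|\le1$. By Gaussian tail bounds, this fails in some row with probability at most $2n(p+1)e^{-9L}<1/100$. ∎

We use the following consequence of Lemma 2 and Le Cam's two-point bound.

**Testing principle.** Suppose that for each $\omega=\pm1$ there is a random admissible design with effect $-\omega\tau$, where $\tau>0$. Suppose the two resulting laws of $\widehat\theta$ are each within $1/10$ of a common law in total variation. The corresponding mixtures over $\mathcal P_\gamma$ then give laws of $\widehat\theta$ within $0.22$ of each other. Hence the worst-case risk of $\widehat\theta$ is at least $\tau/3$.

### A.5. Proof of Theorem 2

*Step 1: the chain.* Put $T=4R+1$. Let $s_t=1$ for $2\le t\le T$, except that $s_{2R+1}=\omega$. Set $z_1=\rho$ and $z_t=s_tz_{t-1}$, where $\rho=1/(4M\sqrt T)$ for $\gamma=1$ and $\rho=1/(4MT^2)$ for $\gamma=2$. The $T$ *links* are the covariates
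$$Z_1=\xi_1+\rho\bar A,\qquad Z_t-s_tZ_{t-1}=\xi_t-s_t\xi_{t-1}\quad(2\le t\le T).$$
All other covariates are independent $N(0,2)$ variables.

Each $Z_t$ is a signed sum of at most $T$ links. Choose $\beta$ so that $\beta^\top X=Z_T/(2MT)$. We have $\|z\|_2=\rho\sqrt T$ and $\|\Gamma^{-\top}z\|_1\le\rho T^2$, so the design is admissible. It has
$$Y=\frac{\xi_T}{2MT},\qquad\theta=-\frac{\omega}{4M^2T^{3\gamma/2}}.$$
Among the observed variables, only link $2R+1$ involves $\omega$.

Place link $t$ at a uniformly random position $J_t$ in its own group of $N$ consecutive columns, independently over $t$. Groups with odd $t$ come first, followed by those with even $t$. Any surplus columns form a last group with no link.

*Step 2: the schedule.* In each round or pass, the groups take turns in this order. For a forest procedure, a group answers with its best column and that column's index, for each search of the round. For a pass procedure, it answers with the state after its last column has been read. In either case, $E$ and the transcript of answers determine $\widehat\theta$.

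Number the half-rounds $h=0,\dots,2R-1$, and put $d_t=\min(t-1,T-t)$. Group $t$ takes a turn when $h\equiv d_t\pmod2$. Call the turn *dormant* if $h<d_t$, and *active* otherwise. The surplus group is always active, and group $2R+1$ is always dormant.

A dormant turn of group $t$ has $h\le d_t-2$. Any earlier active turn of a linked group $t'$ has $d_{t'}\le d_t-2$, and hence $|t-t'|\ge2$. Link $t$ involves only $\xi_{t-1}$ and $\xi_t$, with $3\le t\le T-2$. This proves the following property.

$(\ast)$ *If group $t$ has a dormant turn, its link column has law $N(0,2I_n)$. That column is independent of the collection formed by $E$ and the links of all groups that are active before the last dormant turn of $t$.*

For each part we build an ideal transcript in which dormant turns do not use the link. Its joint law with $E$ cannot depend on $\omega$. By the testing principle, it suffices to show that the real joint law is within $1/10$ of it.

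*Step 3: forest procedures.* In the ideal run, a group answers its dormant turns from a copy of itself in which the link is replaced by a fresh $N(0,2I_n)$ column. The real and ideal runs coincide unless, at some dormant turn of the ideal run, the true group would have answered differently.

Fix $t$. Let the other groups behave ideally, and compare the two runs in which group $t$ uses its true columns or its copy, up to its last dormant turn. At their first disagreement, one of these runs returns column $J_t$. By $(\ast)$, in each run the group consists of $N$ i.i.d. columns, independent of everything else the run uses. Thus $J_t$ is independent of that run's transcript. The group returns at most $B$ columns, so each run returns $J_t$ with probability at most $B/N$.

Summing over $t$, the real and ideal runs differ with probability at most $2TB/N$. Take $N=20TB$. Then $TN\le500R^2B$, and (a) follows.

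*Step 4: pass procedures.* Condition on $E$ and on the link columns $x_1,\dots,x_T$. The groups are then independent. For a transcript $\pi$, let $q_t(\pi)$ be the probability that group $t$ gives all its recorded answers when it receives the recorded incoming states. Let $q_t^-(\pi)$ be the same probability for its dormant turns only. Let $\bar q_t(\pi)$ be the average of $q_t^-(\pi)$ over $x_t\sim N(0,2I_n)$. The real probability of $\pi$ is $\prod_tq_t(\pi)$, with the surplus group included in the product.

In the ideal run, a group answers its dormant turns from $N$ fresh columns. At its first active turn, it is redrawn from its law given its true link and its recorded answers. If those answers have probability zero given the link, it gives a fixed answer from then on. The ideal probability of $\pi$ is $\prod_t\bar q_tq_t/q_t^-$ whenever all $q_t^->0$. Also, $\bar q_t=0$ forces $q_t^-=0$ almost surely. The real law therefore has density $\prod_t\Lambda_t$ with respect to the ideal law, where $\Lambda_t=q_t^-/\bar q_t$. With $\bar{\mathbb E}$ denoting ideal expectation, the total variation distance is
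$$\bar{\mathbb E}\Big(1-\prod_t\Lambda_t\Big)_+\le\sum_t\bar{\mathbb E}(1-\Lambda_t)_+ .\tag{6}$$

Groups without dormant turns have $\Lambda_t=1$. For any other $t$, condition only on the variables listed in $(\ast)$, and let $\Pi$ be the transcript through the last dormant turn of $t$. Under the ideal law, $x_t$ and $\Pi$ are independent. Multiplying this law by $\Lambda_t$ gives the experiment in which group $t$ answers truthfully and the others behave ideally. Both marginals are unchanged. By Pinsker's inequality, the conditional mean of $(1-\Lambda_t)_+$ is at most $\{I(x_t;\Pi)/2\}^{1/2}$, where $I$ is mutual information in that experiment.

There the group has i.i.d. columns $C_1,\dots,C_N$, and $x_t=C_{J_t}$ with $J_t$ independent of $(C_{1:N},\Pi)$. Hence
$$I(x_t;\Pi)\le\frac1N\sum_{j=1}^NI(C_j;\Pi)\le\frac{I(C_{1:N};\Pi)}N\le\frac{RS\log2}N .$$
The last step is the chain rule. Group $t$ sends at most $RS$ bits, and each other answer is conditionally independent of $C_{1:N}$ given the past. Thus (6) is at most $T\sqrt{RS/(2N)}$. Take $N=50T^2RS$. Then $TN\le6250R^4S$, and (b) follows. ∎

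### A.6. Proof of Theorem 3

*Step 1: a hidden pair.* Put $N=20B$, and form three blocks of $N$ columns. Let $s_j=1$ on the first block and $s_j=-1$ on the second. Choose $J$ uniformly from the block with sign $\omega$, and independently choose $J'$ uniformly from the third block. With $\rho=N^{(1-\gamma)/2}/(16M)$, set
$$X_j=N^{-1/2}(\xi_0+\rho s_j\bar A)+\xi_j\quad(j\le2N),\qquad X_{J'}=\xi_J .$$
All other covariates are independent standard normal variables.

This is a design with $z_0=\omega\rho$ and $z_j=N^{-1/2}\rho(s_j-\omega)$ for $1\le j\le2N$. Its inverse map is
$$Z_0=\sqrt N(X_J-X_{J'}),\qquad Z_j=X_j-X_J+X_{J'} .$$
Thus $\|z\|_2=\sqrt5\rho$ and $\|\Gamma^{-\top}z\|_1\le8\rho\sqrt N$. Take $\beta^\top X=(X_J-X_{J'})/(4M)$. The design is admissible, with
$$Y=\frac{\xi_0}{4M\sqrt N},\qquad\theta=-\frac{\omega}{32M^2N^{\gamma/2}}.$$

Consider two modified runs. In the first, all searches ignore column $J'$. This run involves neither $\omega$ nor $J$, so it returns $J$ with probability at most $B/N$. In the second, all searches ignore column $J$. The third block is then i.i.d. and independent of the other data used, so this run returns $J'$ with probability at most $B/N$.

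If neither event occurs, induction over rounds shows that both modified runs equal the real run. Indeed, in each search the best column outside $\{J,J'\}$ beats both members of the pair. The real run therefore agrees with the first modified run with probability at least $9/10$. The testing principle proves (a).

*Step 2: Forrelation as a treatment effect.* Let $N$ be a power of two and $\mathsf H$ the symmetric orthogonal Walsh–Hadamard matrix of order $N$. For $y_1,\dots,y_k\in\{\pm1\}^N$, define
$$\operatorname{forr}(y)=N^{-1}y_k^\top\mathsf H\operatorname{diag}(y_{k-1})\,\mathsf H\cdots\operatorname{diag}(y_2)\,\mathsf H\,y_1 .$$
Bansal and Sinha (2021, Corollary 1.4) prove the following for $k\ge2$. A randomized algorithm that distinguishes $\operatorname{forr}(y)\ge2^{-5k}$ from $|\operatorname{forr}(y)|\le2^{-5k-1}$, with error at most $1/3$ on each such input, must read $\Omega_k\{(N/\log N)^{1-1/k}\}$ entries of $y$. Fix $k$ with $(1+\eta)(1-1/k)>1$. We can then choose $N\le K_\eta B^{1+\eta}$ so that $40B$ entries do not suffice.

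Put $T=2k+1$, and draw independent uniform sign vectors $\sigma_1,\dots,\sigma_k$. With $\circ$ the entrywise product, define the orthogonal matrices
$$O_2=\operatorname{diag}(\sigma_1),\qquad O_{2i}=\operatorname{diag}(\sigma_i)\mathsf H\quad(2\le i\le k),\qquad O_{2i+1}=\operatorname{diag}(\sigma_i\circ y_i)\quad(1\le i\le k).$$
Let $u=N^{-1/2}\mathbf 1$, $z_1=\rho u$, and $z_t=O_tz_{t-1}$, all in $\mathbb R^N$. Take $\rho=1/(4M\sqrt T)$ for $\gamma=1$ and $\rho=1/(4MT^2\sqrt N)$ for $\gamma=2$. The covariates are the coordinates of $Z_1$ and of $Z_t-O_tZ_{t-1}=\xi_t-O_t\xi_{t-1}$ for $2\le t\le T$, padded with independent standard normal variables.

For a unit vector $v$, the form $v^\top Z_t$ has $\ell_1$ norm at most $T\sqrt N$ in $X$. Choosing $\beta^\top X=u^\top Z_T/(2MT\sqrt N)$ therefore gives an admissible design, with
$$Y=\frac{u^\top\xi_T}{2MT\sqrt N},\qquad\theta=-\tau\operatorname{forr}(y),\qquad\tau=\frac1{4M^2(T^3N)^{\gamma/2}}.$$
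In operator norm, $\|\Gamma\|\le2$ and $\|\Gamma^{-1}\|\le T$. So $\operatorname{Cov}(X)=\Gamma(I+zz^\top)\Gamma^\top$ has its eigenvalues in $[T^{-2},5]$.

*Step 3: simulating the searches.* A query algorithm draws $\bar A$ and $\xi$ for all $n$ rows. It then knows $A$, $Y$, the first layer, and the padding. Every other column has two possible values, determined by a single sign $\sigma_i(j)$ or $\sigma_i(j)y_i(j)$.

To answer a search, list all possible values of all columns by decreasing score, breaking ties by column index. Go down the list until a value is the actual one. When a pair $(i,j)$ is needed for the first time, draw $\sigma_i(j)$ and query $y_i(j)$. The sign being checked is then uniform and independent of the past. Each new query thus ends the search with probability $1/2$. The expected total number of queries is at most $2B$, and it exceeds $40B$ with probability at most $1/20$.

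Suppose that $|\widehat\theta-\theta|<2^{-5k-2}\tau$ with probability at least $3/4$ under every law that Lemma 2 associates with these designs. Stop the simulation after $40B$ queries, and compare $-\widehat\theta/\tau$ with $3\cdot2^{-5k-2}$. This solves the Forrelation problem with error at most $1/4+1/100+1/20<1/3$, a contradiction. Hence the risk is at least $2^{-5k-4}\tau$ at one of these laws. This proves (b), after enlarging $K_\eta$ so that $TN\le K_\eta B^{1+\eta}$. ∎

### A.7. Proof of Corollary 1

Take $X$ constant, $A$ a fair coin, $Y(0)=0$, and $Y(1)\in\{\pm1\}$ with mean $\pm c/\sqrt n$. These two laws lie in $\mathcal P_2$, and Le Cam's bound shows that every estimator has worst-case risk at least of order $n^{-1/2}$. Combine this with Theorems 1, 2, and 3(a), noting that $\log(2R)\le L$ under the conditions on $p$. For the upper bound on pass procedures, apply Theorem 1 with $B=n$ and $\min(R,\lfloor n/3\rfloor)$ rounds. ∎
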